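\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\PLS}{\mathsf{PLS}}
\newcommand{\RF}{\textsc{Robust Flip}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Pu}{\mathsf{P}^{\uparrow}}
\newcommand{\Pd}{\mathsf{P}^{\downarrow}}
\newcommand{\Mu}{\mathsf{N}^{\uparrow}}
\newcommand{\Md}{\mathsf{N}^{\downarrow}}

\begin{document}

\title{A dichotomy for fully polynomial approximation of Nash equilibria
in symmetric congestion games\\ with monotone delays of bounded jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In symmetric congestion games with increasing delays of bounded jump, all of the same sign, an $\eps$-approximate pure Nash equilibrium can be found in time polynomial in the input length and $1/\eps$. We show that positive games become hard when some delay functions increase and the others decrease. For all constants $\alpha>1$ and $c>0$, finding an $n^{-c}$-approximate equilibrium in such a symmetric $n$-player game is $\PLS$-complete, even if one player never changes a delay by more than a factor $\alpha$. The corresponding negative games are known to be easy. We prove that they become equally hard when the absolute value of a delay may first rise and then fall. We also give a fully polynomial scheme for the positive games above when either the increasing or the decreasing functions vary by only a polynomial factor overall. For symmetric games with monotone delays of bounded jump, we thereby determine which combinations of signs and directions admit a fully polynomial scheme, assuming that $\PLS$ is intractable.
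\end{abstract}

\section{Introduction}

In a congestion game every player selects a set of resources and pays, for each of them, a delay determined by the number of its users. Rosenthal~\cite{R73} showed that the improvements of all players are tracked by a single potential function. Pure Nash equilibria therefore exist whatever the delays are, and finding one is a problem in the local search class $\PLS$~\cite{JPY88}. Fabrikant, Papadimitriou and Talwar~\cite{FPT04} proved it complete for this class. This led to the study of $\eps$-approximate equilibria, in which nobody can save more than an $\eps$ fraction of her cost.

The basic positive result is due to Chien and Sinclair~\cite{CS07}. They reach an $\eps$-approximate equilibrium in time polynomial in the input length and $1/\eps$ under four hypotheses: the game is symmetric, the delays are positive, they are increasing, and one additional user multiplies a delay by a bounded factor. Skopalik and V\"ocking~\cite{SV08} showed that the problem is $\PLS$-complete without the last hypothesis, called bounded jump. Magniez, de Rougemont, Santha and Zeitoun~\cite{MRSZ11} examined positivity. Games with only negative delays remain easy, whereas games with both signs are hard, since a positive and a negative delay can nearly cancel and thus imitate a large jump.

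Both hardness proofs rest on costs that change abruptly when a single player moves. One might conclude that a symmetric game is easy whenever this cannot happen, and that the direction in which the delays change is immaterial. The conference version of~\cite{MRSZ11} supports this view: negative games stay easy when increasing and decreasing functions occur together. For positive games that mixture is particularly natural. It describes a system in which some resources become congested while others have economies of scale, as in~\cite{ADK08,FT12}.

We prove that this view is false. At inverse polynomial precision, symmetric positive games with monotone delays of bounded jump are $\PLS$-complete. Positive and negative delays, which behave alike when all functions increase, are thus separated. For negative games the same hardness appears one step later, when a delay function may change direction once. The first result settles the one case missing from a classification of symmetric games with bounded jump by the signs and directions of their monotone delays.

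\section{Preliminaries and results}

\subsection{Context}

\subsubsection{Congestion games}

Let $[n]=\{1,\dots,n\}$ and $\mathbb N=\{0,1,\dots\}$. A {\em symmetric congestion game} $G=(n,E,(d_e)_{e\in E},Z)$ has $n\ge2$ players, a set $E$ of $m$ {\em edges}, a {\em delay function} $d_e:[n]\to\mathbb Z$ for each edge, and a common set $Z\subseteq 2^E$ of strategies. Strategies and delays are listed explicitly, the latter in binary. We assume that every edge belongs to a strategy, and we put $D=\max_{e,t}|d_e(t)|$. In a {\em state} $s\in Z^n$, edge $e$ has $f_e(s)$ users, and player $i$ has cost $c_i(s)=\sum_{e\in s_i}d_e(f_e(s))$. The {\em gain} of a move is the decrease in the cost of the moving player. It equals the decrease of Rosenthal's potential
$$\phi(s)=\sum_{e\in E}\sum_{t=1}^{f_e(s)}d_e(t).$$

A game is {\em positive} or {\em negative} if all its delays are. The words increasing and decreasing are meant in the weak sense. A game is {\em monotone} if each of its delay functions is increasing or decreasing; the direction may depend on the edge. A function is {\em single-peaked} if it is increasing up to some point and decreasing from there on, where either part may be empty. A game has {\em $\alpha$-bounded jump} if its delays are nonzero and
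$$1/\alpha\le d_e(t+1)/d_e(t)\le\alpha\qquad\text{for all } e\in E \text{ and } 1\le t<n.$$
For increasing functions of constant sign this is the condition of~\cite{CS07,MRSZ11}. We bound the jumps in both directions, which only strengthens a hardness result.

\subsubsection{Local search problems}

A $\PLS$-reduction maps instances to instances, and solutions back to solutions, in polynomial time. We start from the $\PLS$-complete problem \textsc{Flip}~\cite{JPY88}. Its instance is a Boolean circuit $V$, whose output is read as a binary number. A solution is an input $\xi$ such that changing one bit of $\xi$ does not increase $V(\xi)$.

\subsubsection{Approximate Nash equilibrium}

Let $0<\eps<1$. An {\em $\eps$-move} of player $i$ in state $s$ is a move of gain greater than $\eps|c_i(s)|$. A state without $\eps$-moves is an {\em $\eps$-approximate Nash equilibrium}. The {\em $\eps$-Nash dynamics} repeatedly makes an $\eps$-move of largest gain. We always take $\eps$ to be computable in polynomial time, and then the potential places the search problem in $\PLS$. A {\em fully polynomial scheme} solves it in time polynomial in the input length and $1/\eps$. These notions are invariant under a positive scaling of all delays, so we may use rational delays in our constructions.

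\subsection{Related results}

We use or compare with the following three theorems.

\begin{theorem}[Chien and Sinclair~\cite{CS07}]\label{thm:cs}
In symmetric positive games with increasing delays and $\alpha$-bounded jump, the $\eps$-Nash dynamics stops after $O(n\alpha\eps^{-1}\log(nmD))$ steps.
\end{theorem}

\begin{theorem}[Skopalik and V\"ocking~\cite{SV08}; symmetric form in~\cite{MRSZ11}]\label{thm:sv}
For every $0<\eps<1$, finding an $\eps$-approximate Nash equilibrium in symmetric games with non-negative increasing delays is $\PLS$-complete.
\end{theorem}

\begin{theorem}[Magniez, de Rougemont, Santha and Zeitoun~\cite{MRSZ11}]\label{thm:mrsz}
Fix $\alpha>1$ and consider symmetric games with increasing delays and $\alpha$-bounded jump. The negative games have a fully polynomial scheme. If positive and negative delay functions may occur together, the problem is $\PLS$-complete for every $0<\eps<1$.
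\end{theorem}

For asymmetric games, constant-factor approximate equilibria can be computed in cut and satisfiability games~\cite{BCK10}, and for polynomial delays of fixed degree with non-negative coefficients~\cite{CFGS11}. Scheder and Tantow~\cite{ST25} derived the hardness result of~\cite{SV08} from a lexicographic satisfiability problem. Their proof works for increasing exponential delays, but in asymmetric games whose jumps grow with the instance. The usual way of making a game symmetric~\cite{FPT04} introduces unbounded jumps as well. We know of no published hardness result at inverse polynomial precision for symmetric games that have both bounded jump and a single sign.

\subsection{Our contributions}

Fix constants $\alpha>1$ and $c>0$. All games in this summary are symmetric and have $\alpha$-bounded jump.

Our main result, {\bf Theorem~\ref{thm:pos}} in Section~\ref{sec:pos}, states that finding an $n^{-c}$-approximate equilibrium in positive monotone games is $\PLS$-complete. {\bf Theorem~\ref{thm:alg}} shows that both directions have to vary substantially for this to happen. If either the increasing or the decreasing functions vary by a polynomial factor over $[n]$, the dynamics converges quickly from an easily computed state.

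In Section~\ref{sec:neg}, {\bf Theorem~\ref{thm:neg}} establishes $\PLS$-completeness, at the same precision, for negative games in which every $|d_e|$ is single-peaked. In Section~\ref{sec:all}, {\bf Theorem~\ref{thm:all}} classifies the fifteen families of monotone games obtained by prescribing which pairs of a sign and a direction may occur.

The difficulty in the reductions is that any player can copy any other at a bounded loss. All players therefore have comparable costs at equilibrium, and one large unavoidable delay hides every smaller incentive. A hard instance must keep exponentially large amounts of potential in edges whose current delays are small, and it must leave no way of getting stuck while such an amount is being released. We achieve this for local search problems in which each useful flip gains an inverse polynomial fraction of all the weight around its variable. {\bf Theorem~\ref{thm:robust}} in Section~\ref{sec:tools} shows that such a problem is $\PLS$-hard.

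Theorems~\ref{thm:pos} and~\ref{thm:neg} rule out fully polynomial schemes unless all of $\PLS$ is solvable in polynomial time. We do not settle the complexity of these two classes for constant $\eps$.

\section{Two tools for the reductions}\label{sec:tools}

\subsection{Robust local search}

Let $b\in\{0,1\}^N$, and let $b^i$ denote $b$ with bit $i$ flipped. A {\em literal} of variable $i$ is a pair $u=(i,0)$ or $u=(i,1)$. It is true if its second component is $b_i$, and $\bar u$ is the other literal of $i$. A {\em clause} $A$ is a set of one to four literals of distinct variables, and it is satisfied if one of them is true. If $A$ mentions $i$, then $A^i$ is obtained by negating its literal of $i$.

An instance of \RF\ is a set of clauses that mentions every variable and is closed under the maps $A\mapsto A^i$, together with positive integer weights $w_A$ and a positive integer $1/\delta$ written in unary. Let $P(b)$ be the weight of the satisfied clauses, and $W_i$ the weight of the clauses that mention $i$. The task is to find $b$ with
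$$P(b^i)-P(b)\ge-\delta W_i\qquad\text{for all } i\in[N].$$

\begin{theorem}\label{thm:robust}
\RF\ is $\PLS$-hard.
\end{theorem}

Evaluating a circuit by geometrically weighted constraints is standard~\cite{K90}, and a register recording the value reached so far appears in~\cite{SV08,ST25}. In those reductions a flip may gain exponentially less than the weight around it. We avoid this by passing each improvement up a chain of verifiers, each only twice as heavy as the previous one.

\begin{proof}
Let $V$ be an instance of \textsc{Flip} with gates of fan-in at most two and $\ell$ output gates, the most significant first. Let $S(\xi)$ be an input of largest value among $\xi$ and its neighbors. A {\em transcript} is a string $z\in\{0,1\}^M$ assigning a bit to every input and gate of $V$. For $j\in[\ell]$ and $y\in\{0,1\}^\ell$, let $\err_j(z,y)$ count the failures among the following checks:
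\begin{itemize}
\item each gate of $V$ is consistent in $z$ with its inputs;
\item the first $j$ outputs in $z$ are $y_1,\dots,y_{j-1},1$, checked bit by bit.
\end{itemize}
There are at most $2M$ checks, each on at most three bits.

Let $\Gamma$ be a circuit of polynomial size and fan-in at most two that acts as follows on input $y,z^1,\dots,z^\ell$. It takes the input part $\xi$ of $z^j$ for the largest $j$ with $y_j=1$, or the zero string if $y=0$, and outputs the correct transcript of $V$ on $S(\xi)$ at $M$ distinct gates. Number its gates $1,\dots,g$ topologically and put $\lambda_k=4\ell\cdot3^{g-k}$. Choose polynomially bounded heights $H_\ell<\dots<H_1$ with
\begin{equation}\label{eq:heights}
2^{H_j-1}\ge\sum_{k}\lambda_k+\sum_{j'>j}24M^2\,2^{H_{j'}}.
\end{equation}

We use one variable per gate of $\Gamma$. For $j\in[\ell]$ and $h\in[H_j]$, {\em level $h$ of chain $j$} consists of a flag $\sigma_{j,h}$ and a transcript $z_{j,h}$. The top levels are the inputs of $\Gamma$, that is $y_j=\sigma_{j,H_j}$ and $z^j=z_{j,H_j}$. We let $z_{j,0}$ be the output of $\Gamma$ and set $\sigma_{j,0}=1$. With $\mathrm{dist}$ denoting Hamming distance, the function to be minimized is
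$$F=\sum_{k}\lambda_k[\text{gate $k$ is inconsistent}]+\sum_{j=1}^\ell\sum_{h=1}^{H_j}2^h\Big(\sigma_{j,h}\big(4M\,\err_j(z_{j,h},y)-3M\big)+\sigma_{j,h-1}\,\mathrm{dist}(z_{j,h},z_{j,h-1})\Big).$$
After expansion, each summand is a constant times a Boolean function of at most four variables. Call the absolute value of the constant its {\em size}. The summands with index $(j,h)$ have total size at most $12M^22^h$. Only top levels occur outside their own chain, namely in the gate summands and in chains of larger index. By~\eqref{eq:heights}, flipping a variable of level $h$ thus changes the summands outside its chain by at most $2^{h-1}$.

Define the {\em unit} of gate $k$ as $\lambda_k/2$, and that of a variable of level $h$ as $2^{h-1}$. The summands containing a given variable have total size at most $73M^2$ of its units. Suppose that no flip decreases $F$ by at least the unit of the flipped variable. We derive three facts.

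(i) All gates of $\Gamma$ are consistent. Correcting gate $k$ would gain at least $\lambda_k-\sum_{k'>k}\lambda_{k'}-2\ell=\lambda_k/2$.

(ii) If $h\ge1$ and $\sigma_{j,h}=1$, then $\err_j(z_{j,h},y)=0$. Otherwise lowering the flag would gain at least $M2^h-2^{h-1}$.

(iii) If $h\in[H_j]$, $\sigma_{j,h-1}=1$ and $\err_j(z_{j,h-1},y)=0$, then $\sigma_{j,h}=1$. Indeed, assume $\sigma_{j,h}=0$. Flipping a bit of $z_{j,h}$ that differs from $z_{j,h-1}$ would gain at least $2^h-2^{h-1}$, so the two transcripts are equal. Raising the flag would then gain at least $3M2^h-M2^{h+1}-2^{h-1}$.

Let $\xi$ be the string selected by $\Gamma$. By (ii), $V(\xi)\ge y$. If $\xi$ is not a solution, then $V(S(\xi))>y$, so for some $j$ with $y_j=0$ the number $V(S(\xi))$ begins with $y_1,\dots,y_{j-1},1$. By (i), $\err_j(z_{j,0},y)=0$. Alternating (iii) and (ii) along chain $j$ gives $y_j=1$, a contradiction. Hence $\xi$ is a solution.

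It remains to pass to clauses. Consider a summand $Y$ of size $\mu$. For every assignment $\pi$ to its variables, add weight $2\mu-Y(\pi)\in[\mu,3\mu]$ to the clause falsified exactly by $\pi$. The resulting set of clauses has the required closure, $P-F$ is constant, and $W_i$ is at most $48\cdot73M^2$ units. With $\delta=1/(4000M^2)$, the tolerance $\delta W_i$ is less than one unit.
\end{proof}

\subsection{Games with a prescribed potential}

Given $\alpha>1$, fix an integer $a\ge1$ such that
$$q=1+1/a\le\alpha.$$
Let $\mathcal L$ be a finite set of {\em labels}. For $x\in\mathbb N^{\mathcal L}$ and $A\subseteq\mathcal L$, write $x(A)=\sum_{u\in A}x_u$. A {\em term} is a pair $(A,f)$, where $f:\mathbb N\to\mathbb Q\setminus\{0\}$ satisfies $1/q\le f(t+1)/f(t)\le q$. Its {\em value} at $x$ is $\sum_{t=1}^{x(A)}f(t)$, and its {\em tension} is $|f(x(A))|$.

\begin{lemma}\label{lem:game}
Let $\Phi$ be the sum of the values of a list of terms, and let $n\ge2$. There are a positive and a negative symmetric $n$-player game with $\alpha$-bounded jump, each having one strategy per label and one further {\em idle} strategy, with the following properties. Here $x_u$ is the number of players on label $u$.
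\begin{enumerate}
\item The potential is $\Phi(x)$ plus a constant.
\item Each delay function is $t\mapsto f(t)$ or $t\mapsto-f(n+1-t)$, for a term $(A,f)$.
\item Every $|c_i|$ is at most twice the total tension. In the positive game, the terms with $f>0$ and $x(A)=0$ may be left out of this total.
\end{enumerate}
\end{lemma}

\begin{proof}
Create one edge per term. If $f$ has the desired sign, put the edge in the strategies of $A$ and give it delay $f$. Its users pay $f(x(A))$, and it has none if $x(A)=0$. Otherwise put it in all the other strategies, including the idle one, with delay $-f(n+1-t)$. It then has $n-x(A)$ users, who pay $-f(x(A)+1)$. Its contribution to the potential is $-\sum_{t=x(A)+1}^nf(t)$, which differs from the value of the term by a constant.
\end{proof}

Both reductions below start from an instance of \RF\ of length $\nu$, which we may assume to exceed a constant depending on $\alpha$. We multiply all weights by $2^\nu$. The solutions are unchanged, and now $2^\nu\le w_A,W_i\le2^{3\nu}$. ``Polynomial'' will refer to $\nu$. In each case we find a polynomial $n_0$ and an inverse polynomial $\eps_0$ such that the reduction is correct for all $n\ge n_0$ and $\eps\le\eps_0$. It then suffices to take a polynomial $n\ge n_0$ with $n^{-c}\le\eps_0$. All delays will be rationals of polynomial length.

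\section{Positive games}\label{sec:pos}

\begin{theorem}\label{thm:pos}
For all constants $\alpha>1$ and $c>0$, and every $\eps\le n^{-c}$, finding an $\eps$-approximate Nash equilibrium in $n$-player symmetric, positive, monotone congestion games with $\alpha$-bounded jump is $\PLS$-complete.
\end{theorem}

\begin{proof}
The labels are the $2N$ literals. For $x\in\mathbb N^{\mathcal L}$ and a literal $u$ of variable $i$, put
$$t_i=x_u+x_{\bar u},\qquad y_u=q^{-x_u},\qquad z_i=y_uy_{\bar u}=q^{-t_i},\qquad \pi_u=y_u-z_i/2\in[0,1].$$
If $x_{\bar u}=0$, then $\pi_u=z_i/2$ and $\pi_{\bar u}=1-z_i/2$. One should read $\pi_u$ as the probability that $u$ is false. A variable is flipped by emptying one of its literals and then filling the other.

The function $(t+a)q^{-t}$ is decreasing on $\mathbb N$, with consecutive ratios in $[1/q,1]$. Choose a polynomially bounded integer $T$ such that $W_i(t+a)q^{-t}\le1/4$ for all $i$ and all $t\ge T$. Set
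$$\kappa=\frac{\delta}{4a(T+a)},\qquad \beta_i(t)=\kappa W_i(t+a)q^{-t}.$$
Considering $t\le T$ and $t>T$ separately, we get
\begin{equation}\label{eq:beta}
\beta_i(t)\le W_iq^{-t}/a+1/4.
\end{equation}
Our potential is
$$\Phi(x)=-\sum_Aw_A\prod_{u\in A}\pi_u\;+\;\sum_i6aW_i(1-y_{(i,0)})(1-y_{(i,1)})\;+\;\sum_i\sum_{t=1}^{t_i}\big(1-\beta_i(t)\big).$$
The first sum extends $P$, up to a constant. The second penalizes the use of opposite literals. In the third, the constant $1$ pushes each variable towards a flip, while $\beta_i$ will prevent it from resting halfway.

Expand the first two sums into monomials $\theta q^{-x(B)}$, where $B$ is a set of literals, and discard the constants. Up to an additive constant, such a monomial is the value of the term $(B,-\theta q^{-t}/a)$. The third sum consists of the terms $(\{u,\bar u\},1)$ and $(\{u,\bar u\},-\beta_i)$, one pair for each variable. All these functions are monotone, so the positive game of Lemma~\ref{lem:game} belongs to the required class. We take $n_0=2NT$ and $\eps_0=\kappa/(400N)$.

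For each variable let
$$\tau_i=W_i\cdot\max\big(\{z_i\}\cup\{y_u: u\text{ is a literal of $i$ and }x_u\ge1\}\big).$$

\begin{lemma}\label{lem:cost}
Every player has cost at most $4N+50\sum_i\tau_i$.
\end{lemma}

\begin{proof}
A monomial with $\theta>0$ contains a factor $z_i$. A monomial with $\theta<0$ counts in Lemma~\ref{lem:game} only if $x(B)\ge1$, and then it contains a factor $y_u$ with $x_u\ge1$. Either way its tension is at most $|\theta|\tau_i/(aW_i)$ for one of its variables $i$. The monomials involving $i$ satisfy $\sum|\theta|\le(3/2)^4W_i+18aW_i\le24aW_i$, so all monomials together contribute at most $24\sum_i\tau_i$. By~\eqref{eq:beta}, the remaining terms contribute at most $2N+\sum_i\tau_i$.
\end{proof}

Let $\mathbf e_u$ be the unit vector of $u$. For $x_u\ge1$ write $\partial_u(x)=\Phi(x)-\Phi(x-\mathbf e_u)$. Put also
$$\omega_u=\sum_{A\ni u}w_A\prod_{v\in A\setminus\{u\}}\pi_v,\qquad G_u=\omega_{\bar u}-\omega_u.$$
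These two quantities do not depend on $x_u$ and $x_{\bar u}$.

\begin{lemma}\label{lem:marg}
Let $u$ be a literal of variable $i$, with $x_u\ge1$.
\begin{enumerate}
\item[(a)] If $x_u\ge T$, then $\partial_u(x)\ge1/2$.
\item[(b)] If $x_{\bar u}\ge1$, then $\partial_u(x)\ge1/2+W_iy_u/a$.
\item[(c)] If $x_{\bar u}=0$ and $x_u=t$, then $\partial_u(x)=1-q^{-t}\big(G_u/(2a)+\kappa W_i(t+a)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decreasing $x_u$ by one raises $y_u$ by $y_u/a$, and changes each of $\pi_u,\pi_{\bar u}$ by at most this amount. The part of the first sum that involves $i$ is $-\omega_u\pi_u-\omega_{\bar u}\pi_{\bar u}$, where $\omega_u+\omega_{\bar u}\le W_i$. Hence
$$\partial_u(x)\ge-W_iy_u/a+6W_i(1-y_{\bar u})y_u+1-\beta_i(t_i).$$
Part (a) follows from the choice of $T$. Part (b) follows from~\eqref{eq:beta} and $1-y_{\bar u}\ge1-1/q\ge1/(2a)$. In case (c) the penalty of variable $i$ vanishes both at $x$ and at $x-\mathbf e_u$, and the first sum is $G_uq^{-t}/2$ plus a quantity independent of $t$.
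\end{proof}

Now let $x$ come from an $\eps$-approximate equilibrium $s$, and let $\eta=\eps\max_jc_j(s)$. No move gains more than $\eta$. We claim that
\begin{equation}\label{eq:stat}
\partial_u(x)\le\eta\ \text{ if }x_u\ge1,\qquad\text{and}\qquad\partial_u(x+\mathbf e_u)\ge-\eta\ \text{ for all }u.
\end{equation}
The first inequality concerns a move to the idle strategy. The second concerns a move from it, if some player is idle. If nobody is, then $x_v\ge T$ for some $v$. A move from $v$ to $u$ changes $\Phi$ by $\partial_u(x+\mathbf e_u)-\partial_v(x+\mathbf e_u)\ge-\eta$, and the claim follows from Lemma~\ref{lem:marg}(a).

Next we show that $\tau_i\le(1+3\eta)/\kappa$ for every variable $i$.

Case 1: both literals of $i$ are used. Lemma~\ref{lem:marg}(b) and~\eqref{eq:stat} give $\tau_i\le a\eta$.

Case 2: only the literal $u$ is used. By Lemma~\ref{lem:marg}(c) and~\eqref{eq:stat},
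$$-(q+1)\eta\le q\,\partial_u(x+\mathbf e_u)-\partial_u(x)=q-1-\kappa\tau_i.$$
The point of this combination is that $G_u$ cancels, whatever the other variables do.

Case 3: neither literal is used. Since $G_{\bar u}=-G_u$ and $\tau_i=W_i$,
$$-2\eta\le\partial_u(x+\mathbf e_u)+\partial_{\bar u}(x+\mathbf e_{\bar u})=2-2a\kappa\tau_i.$$

The bound holds in all three cases. By Lemma~\ref{lem:cost},
$$\eta\le54N\eps(1+3\eta)/\kappa\le(1+3\eta)/7.$$
Therefore $\eta\le1/4$ and $\tau_i\le2/\kappa$. Parts (a) and (b) of Lemma~\ref{lem:marg} now show that $x_u<T$ for all $u$, and that opposite literals are never both used. Moreover $z_i\le2^{1-\nu}/\kappa\le\delta/4$, since $1/\kappa$ and $1/\delta$ are polynomial. So exactly one literal of each variable is used. Let $b$ make the used literals true.

Each $\pi_v$ is within $\delta/8$ of the indicator that $v$ is false. If $u$ is the true literal of $i$, it follows that $G_u$ is within $3\delta W_i/8$ of $P(b^i)-P(b)$. Finally, $\partial_u(x)<1$ and Lemma~\ref{lem:marg}(c) give
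$$G_u>-2a\kappa W_i(T+a)=-\delta W_i/2.$$
Thus $P(b^i)-P(b)\ge-\delta W_i$ for all $i$, and $b$ solves the instance.
\end{proof}

The reduction uses both exponential growth and exponential decay. The next theorem shows that the problem becomes easy if either one is replaced by polynomial variation. In a positive monotone game, let $R^\uparrow\ge1$ bound $d_e(n)/d_e(1)$ on the increasing edges, and let $R^\downarrow\ge1$ bound $d_e(1)/d_e(n)$ on the others. Call a state {\em uniform} if all players use the same strategy.

\begin{theorem}\label{thm:alg}
Consider a symmetric, positive, monotone game whose increasing delay functions have $\alpha$-bounded jump, and let $\eps\le1/2$. Started from a uniform state of least potential, the $\eps$-Nash dynamics stops after $O(n\alpha\min\{R^\uparrow,R^\downarrow\}\,\eps^{-1}\log(nmD))$ steps.
\end{theorem}

\begin{proof}
Let $s$ be a state in which some player $i$ has an $\eps$-move, and let $C$ be the largest cost in $s$. We first recall the argument of~\cite{CS07}. If $c_i(s)\ge C/(2\alpha)$, this move gains at least $\eps C/(2\alpha)$. Otherwise a player of cost $C$ can copy $s_i$ at a cost of at most $\alpha c_i(s)<C/2$, which is an $\eps$-move. So each step gains at least $\eps C/(2\alpha)$, and by integrality at least $1$.

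We have $\phi(s)\le R^\downarrow\sum_ic_i(s)\le nR^\downarrow C$. Each step therefore multiplies $\phi$ by at most $1-\eps/(2\alpha nR^\downarrow)$, which proves the bound with $R^\downarrow$.

For the other bound, let $\phi_0$ be the initial potential. A decreasing edge with $f$ users satisfies
\begin{equation}\label{eq:concave}
\frac fn\sum_{t=1}^nd_e(t)\le\sum_{t=1}^fd_e(t).
\end{equation}
For an increasing edge, the left side is at most $R^\uparrow$ times the total amount its users pay for it. Summing over the edges,
$$\phi_0\le\frac1n\sum_{i=1}^n\phi(s_i,\dots,s_i)\le\phi(s)+nR^\uparrow C.$$
Hence each step multiplies $\phi_0-\phi(s)$ by at least $1+\eps/(2\alpha nR^\uparrow)$. After the first step this difference lies between $1$ and $nmD$.
\end{proof}

\section{Negative games}\label{sec:neg}

The proof of Theorem~\ref{thm:pos} relies on an unused edge of large positive delay being harmless. An unused edge of large negative delay would attract everybody. We therefore need functions that are small at both ends, and we lose the product structure of the exponentials. To compensate, we add a pointer that lets only one variable attempt a flip at a time.

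\begin{theorem}\label{thm:neg}
For all constants $\alpha>1$ and $c>0$, and every $\eps\le n^{-c}$, finding an $\eps$-approximate Nash equilibrium in $n$-player symmetric, negative congestion games with $\alpha$-bounded jump is $\PLS$-complete when every $|d_e|$ is only required to be single-peaked.
\end{theorem}

\begin{proof}
Let $\Omega=\sum_Aw_A+2\sum_iW_i$, and define in turn
$$L=\lceil\log_q\Omega\rceil,\quad \gamma=\frac{\delta}{16(L+1)},\quad p=1+\gamma,\quad K=\lceil\log_p(2\Omega)\rceil,\quad U=2K+L,\quad\kappa=\frac{\delta}{8U},\quad B=\frac{20K}{\delta}.$$
The numbers $L,K,U,B,1/\gamma,1/\kappa$ are polynomial, and $L\ge\nu$. Put $g(t)=p^{-|t-K|}$. We will use
\begin{equation}\label{eq:par}
p^{-(L+1)}\ge1-\delta/16,\qquad(1-\kappa)^U\ge1-\delta/8,\qquad\Omega g(U)\le\Omega g(0)\le1/2.
\end{equation}
The labels are the $2N$ literals and $N$ {\em pointers} $*_1,\dots,*_N$. There are three kinds of terms.

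\smallskip
{\em Heavy terms.} We take $(A,w_Ag)$ for each clause $A$, and $(\{u\},W_i(1-\kappa)^tg(t))$ for each literal $u$ of each variable $i$. These functions are single-peaked, and for large $\nu$ their consecutive ratios lie in $[1/q,q]$.

\smallskip
{\em Light terms.} Let $\chi(t)=1$ if $t>K$, and $\chi(t)=0$ otherwise. Put
$$\rho_i(x)=\frac B{W_i}\sum_{A\text{ mentions }i}w_A\big(\chi(x(A^i))-\chi(x(A))\big)-2\min\{x_{(i,0)},K\}-2\min\{x_{(i,1)},K\}.$$
Whenever all $x_{*_i}\le1$, the light terms will have total value
\begin{equation}\label{eq:light}
\sum_{\text{literals }u}\min\{x_u,K\}+\sum_ix_{*_i}\rho_i(x).
\end{equation}
To obtain this, rewrite each product $x_{*_i}h(x(A))$ as
$$\sum_{t=1}^{x(A\cup\{*_i\})}h(t-1)-\sum_{t=1}^{x(A)}h(t-1).$$
Then~\eqref{eq:light} becomes a sum of polynomially many expressions $\sum_{t=1}^{x(A)}f(t)$, with $f$ monotone and $|f|\le B$. Set $f(0)=f(1)$, and represent each expression by the two terms $(A,f+3aB)$ and $(A,-3aB)$. These are terms because $(3a+1)/(3a-1)\le q$. Let $\Lambda\ge1$ be the sum of the largest tensions of all light terms. It is polynomial, and in every state a move changes their total value by at most $\Lambda$.

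\smallskip
{\em Walls.} We form $N+1$ {\em groups} of labels: the two literals of each variable, with target $U$, and the pointers, with target $1$. Let
$$H_0=52N\Lambda/\kappa,\qquad R=13a(H_0+\Lambda).$$
A group $A$ with target $k$ gets the terms $(A,Rq^{t-k})$ and $(A,-Rq^{k+1-t})$. If its population deviates from $k$ by $j$ in absolute value, their tension is at most $3Rq^j$ in total. If $j\ge1$, bringing the population one step closer to $k$ lowers their value by $R(q^j-q^{1-j})\ge Rq^j/(2a)$.

\smallskip
The negative game of Lemma~\ref{lem:game} belongs to the required class. Take $n_0=(N+1)(2U+1)$; the value $\eps_0\le1/(48aN)$ will be fixed below. Consider an $\eps$-approximate equilibrium $s$ with counts $x$. Let $\eta=\eps\max_j|c_j(s)|$, let $H\le\Omega$ be the total tension of the heavy terms, and let $\Delta$ be the largest absolute deviation of a group from its target. By Lemma~\ref{lem:game},
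\begin{equation}\label{eq:eta}
\eta\le2\eps(H+\Lambda+6NRq^\Delta).
\end{equation}

\begin{lemma}\label{lem:wall}
If $\Delta\ge1$, then $Rq^\Delta\le12a(H+\Lambda)$. In all cases $\Delta\le L$ and $\eta\le160aN\eps(H+R)$.
\end{lemma}

\begin{proof}
Suppose $\Delta\ge1$. A group of deviation $\Delta$ can be brought closer to its target by a move to or from the idle strategy. Indeed, if nobody is idle, some group exceeds its target by more than $U$, so the largest deviation is an excess. The gain of this move gives $Rq^\Delta/(2a)-2H-\Lambda\le\eta$. By~\eqref{eq:eta}, $\eta\le H+\Lambda+Rq^\Delta/(4a)$, and the first claim follows. As $R\ge24a\Lambda$ and $H\le\Omega$, we get $q^\Delta\le\Omega$. For the last claim, substitute $Rq^\Delta\le R+12a(H+\Lambda)$ in~\eqref{eq:eta}.
\end{proof}

When discussing a variable $i$, we name its literals $u$ and $v$ so that $x_u\ge x_v$. Since $\Delta\le L$, we have $x_u+x_v\ge2K$ and $x_v\le U$. In particular $x_u\ge K$ and $g(x_u)\le g(x_v)$. Define
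$$J_u(t)=W_i(1-\kappa)^tg(t)+\sum_{A\ni u}w_A\,g\big(t+x(A\setminus\{u\})\big),$$
and similarly $J_v$. Thus $J_u(x_u)$ is the tension of the heavy terms containing $u$. A move from $v$ to $u$, and a move from $u$ to $v$, lower the value of the heavy terms by
$$X=J_v(x_v)-J_u(x_u+1)\qquad\text{and}\qquad Y=J_u(x_u)-J_v(x_v+1),$$
respectively. Neither move affects the walls. Because $x_u\ge K$, we have $J_u(x_u)\ge pJ_u(x_u+1)$. Because $g(t+1)\le pg(t)$ for all $t$, we have $pJ_v(t)-J_v(t+1)\ge\kappa W_i(1-\kappa)^tg(t)$. Hence
\begin{equation}\label{eq:XY}
pX+Y\ge\kappa W_ig(x_v)/2.
\end{equation}

\begin{lemma}\label{lem:heavy}
$H\le26N(\Lambda+\eta)/\kappa$.
\end{lemma}

\begin{proof}
Note that $J_u(x_u)\le2W_ig(x_u)\le2W_ig(x_v)$. If $x_v=0$, this is at most $1$. If $x_v\ge1$, both moves are possible, so $X,Y\le\Lambda+\eta$. Then~\eqref{eq:XY} gives $J_u(x_u)\le12(\Lambda+\eta)/\kappa$, and consequently $J_v(x_v)\le X+J_u(x_u)\le13(\Lambda+\eta)/\kappa$. This accounts for every heavy term containing a used literal. The others have total tension at most $\Omega g(0)\le1/2$.
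\end{proof}

The two lemmas imply $\eta\le160aN\eps\big(26N(\Lambda+\eta)/\kappa+R\big)$. We fix an inverse polynomial $\eps_0$ for which this forces $\eta<\gamma/3$. Then $H\le H_0$, and Lemma~\ref{lem:wall} together with the choice of $R$ gives $\Delta=0$. So each variable has exactly $U$ players, and exactly one player uses a pointer, say $*_k$.

If a heavy term $(A,f)$ had $|x(A)-K|\le L$, its tension would be at least $2^{\nu-2}>H_0$, by~\eqref{eq:par}. So there is no such term. It follows that $x_v<K-L$ and $x_u>K+L$ for every variable, and that a move between $u$ and $v$ changes none of the values of $\chi$ in~\eqref{eq:light}.

Suppose that $x_v\ge1$ for a variable $i\ne k$. By~\eqref{eq:light}, its two moves gain $X+1$ and $Y-1$. But~\eqref{eq:XY} gives $p(X+1)+(Y-1)\ge\gamma>(p+1)\eta$, a contradiction. Therefore $x_u=U$ and $x_v=0$ for all variables other than $k$.

Let $b$ make the more populated literal of each variable true. Then $\chi(x(A))=1$ exactly when $b$ satisfies $A$. Writing $G_i=(P(b^i)-P(b))/W_i$, we obtain
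$$BG_i-4K\le\rho_i(x)\le BG_i.$$
Suppose that $b$ is not a solution, so that $G_i<-\delta$ for some $i$. Moving the pointer from $*_k$ to $*_i$ gains $\rho_k(x)-\rho_i(x)$, which is at most $\eta$. Hence $G_k\le-\delta+(4K+1)/B\le-3\delta/4$.

We finish by considering the move from $u$ to $v$ in variable $k$, which by~\eqref{eq:light} gains $Y+1$. Let $\omega_u$ be the weight of the clauses that contain $u$ and whose other literals are all false, and define $\omega_v$ likewise. Then $\omega_v-\omega_u=G_kW_k$. Since $x_u+x_v=U$, we have $g(x_u)=p^{-(L+1)}g(x_v+1)$. Using~\eqref{eq:par},
\begin{align*}
J_u(x_u)&\ge\big(\omega_u+(1-\delta/8)W_k\big)g(x_u)\ge(\omega_u+W_k-\delta W_k/4)\,g(x_v+1),\\
J_v(x_v+1)&\le(\omega_v+W_k)\,g(x_v+1)+W_kg(U).
\end{align*}
Thus $Y\ge-1/2$, and the move gains at least $1/2>\eta$. This contradiction shows that $b$ is a solution.
\end{proof}

\section{Games without sign restriction}\label{sec:all}

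Let $\Pu,\Pd,\Mu,\Md$ denote the classes of positive increasing, positive decreasing, negative increasing and negative decreasing functions.

\begin{theorem}\label{thm:all}
Fix $\alpha>1$ and a nonempty set $\mathcal T\subseteq\{\Pu,\Pd,\Mu,\Md\}$. Consider the symmetric games with $\alpha$-bounded jump in which every delay function belongs to a class of $\mathcal T$. If $\mathcal T$ is contained in one of
$$\{\Pu\},\qquad\{\Mu,\Md\},\qquad\{\Pd,\Md\},$$
these games have a fully polynomial scheme. Otherwise, finding an $\eps$-approximate Nash equilibrium is $\PLS$-complete for every constant $c>0$ and every $\eps\le n^{-c}$.
\end{theorem}

\begin{proof}
The case $\{\Pu\}$ is Theorem~\ref{thm:cs}. If all delays are decreasing, inequality~\eqref{eq:concave} holds for every edge, regardless of its sign. A uniform state then minimizes the potential, and it is an exact equilibrium.

The case $\{\Mu,\Md\}$ is due to the conference version of~\cite{MRSZ11}, and we include a short argument. Let $E_1$ be the set of increasing edges. Up to a constant, the potential is
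$$\psi(s)=\sum_{e\in E_1}\sum_{t=f_e(s)+1}^n|d_e(t)|-\sum_{e\notin E_1}\sum_{t=1}^{f_e(s)}|d_e(t)|.$$
Let $\mu$ be the largest number $|d_e(t)|$ in these sums, or $0$ if they are empty, so that $|\psi(s)|\le nm\mu$. By monotonicity, every player can obtain a cost of at most $-\mu$ with a strategy containing the corresponding edge. A player with an $\eps$-move therefore gains at least $\eps\mu/2$ by a best response. Each step of the dynamics lowers $\psi$ by at least $\max\{1,\eps|\psi|/(2nm)\}$, and there are $O(nm\eps^{-1}\log(nmD))$ steps.

Every other $\mathcal T$ contains $\Pu$ and $\Pd$, or $\Pu$ and a negative class, or $\Mu$ and $\Pd$. The first possibility is Theorem~\ref{thm:pos}. For the other two we use cancellation, as in the proof of Theorem~\ref{thm:mrsz} in~\cite{MRSZ11}. Take a game from Theorem~\ref{thm:sv} and let $C=(a+1)(D+1)$. Replace each edge by two edges that are always used together, with delays $d_e+C$ and $-C$ in one case, and $d_e-C$ and $C$ in the other. All costs are preserved, all jumps are at most $q$, and a constant function is both increasing and decreasing.
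\end{proof}

\end{document}
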